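# A Berry–Esseen Theorem for Min-Max Values: Gaussian Universality at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study min-max problems in which the two players are coupled through a random $m\times n$ matrix with independent entries. Convex empirical risk minimization has this form, and for Gaussian matrices its value is given by Gordon's formula. For other matrices, the best general bound known to us on the relative error of that formula is of order $N^{-1/6}$, where $N=m+n$. We show that the true worst-case rate is $N^{-1/2}$, up to one logarithmic factor. The bound needs only three moments and holds for arbitrary convex subsets of the cube, without smoothness, strong convexity or separability. Additionally, when third moments vanish, fourth moments are bounded and the optimal strategies are not negligible, we show that the law of the value is universal below the scale $N^{-1/2}$. We apply the results to regularized regression with nonsmooth losses and penalties.

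## 1 Introduction

We ask how accurately Gaussian data predict the behavior of a convex learning problem on non-Gaussian data. Exact formulas for training and estimation errors in high dimension are usually derived by writing the learning problem as a zero-sum game and applying the Convex Gaussian Min-Max Theorem (CGMT) [11, 20, 21].

Such formulas match non-Gaussian experiments closely even in moderate dimension [8]. This phenomenon, called universality, has been proved asymptotically in many settings. However, the general error bounds are polynomially larger than the error of the CGMT itself. Our objective is to determine the correct rate.

Section 1.1 defines the problem, Section 1.2 lists the results, and Section 1.3 compares them with earlier work.

### 1.1 Problem Formulation: Games with Random Payoffs

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty compact sets and let $N=m+n$. Fix $k\ge0$ and $\Theta\in\mathbb R^{n\times k}$. A matrix $W\in\mathbb R^{m\times n}$ defines the payoff

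$$f_W(x,y)=y^\top Wx+\psi(x,y,W\Theta),$$

where $\psi$ is continuous. The last argument lets labels depend on the data through $k$ fixed directions, and it is absent when $k=0$.

Let $\Phi(W)$ be the value of this game in mixed strategies, with $x$ minimizing. We call the game *convex-concave* if $X,Y$ are convex and $\psi$ is convex in $x$ and concave in $y$. In that case

$$\Phi(W)=\min_{x\in X}\max_{y\in Y}f_W(x,y).$$

We assume that there are $b,r>0$ such that, for all $x,y,W,H$,

$$|f_{W+H}(x,y)-f_W(x,y)|\le\min\{b\|H\|_1,\ r\|H\|_{\rm op}\},\qquad \|H\|_1=\sum_{i,j}|H_{ij}|.\tag{1}$$

For $k=0$ we can take $b=\max\|x\|_\infty\|y\|_\infty$ and $r=\max\|x\|_2\|y\|_2$, so (1) places no condition on $\psi$.

Throughout, $G$ is a standard Gaussian matrix. The matrix $A$ is independent of $G$ and has independent entries with

$$\mathbb EA_{ij}=0,\qquad \mathbb EA_{ij}^2=1,\qquad \mathbb E|A_{ij}|^3\le\beta .$$

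The *universality error* is $|\mathbb E\Phi(A)-\mathbb E\Phi(G)|$.

The main example is the *cube setting*: $k=0$, $m\asymp n$, $X\subset[-1,1]^n$ and $Y\subset[-1,1]^m$. Here the random term contributes up to order $N^{3/2}$ to the value, and the CGMT is accurate to order $N$. Some control of individual coordinates is necessary, because with Euclidean bounds alone universality can fail at leading order [17, Section 1.8].

### 1.2 Main Contributions

- First, we show that the universality error can be of order $\beta N$ in the cube setting (Theorem 1).
- Second, we bound it by $O((k+1)\beta bN\log N)$ for every game above (Theorem 2). In the cube setting this improves $N^{4/3}$ to $N\log N$ and determines the optimal exponent.
- Third, for nondegenerate convex-concave games and entries with zero third moment and bounded fourth moment, we show that the laws of $\Phi(A)$ and $\Phi(G)$ are within $O(N^{7/8}\log N)$ in Wasserstein distance (Theorem 3).
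- Fourth, we obtain the rate $n^{-1/2}$, up to logarithms, for the training objective of convex regularized regression (Theorems 4 and 5).

### 1.3 Related Work

The usual route to universality replaces the optimum by a soft-max and then exchanges entries one at a time, following Lindeberg [5]. Balancing the two errors gives the relative rate $N^{-1/6}$, familiar from ground states of spin glasses [4]. Korada and Montanari [14] used Lindeberg's method for the Lasso and for sparse matrices. Oymak and Tropp [17] used it for restricted singular values, and Panahi and Hassibi [18] for regularized least squares. Bayati, Lelarge and Montanari [1] took a different route, through message passing.

The closest work is that of Han and Shen [12]. They prove a nonasymptotic comparison inequality for general min-max values under $\ell_\infty$ constraints. In the cube setting their bound is of order $N^{4/3}$, up to logarithms. It also covers pure-strategy values of nonconvex games, which ours does not.

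For smooth, strongly convex objectives one can avoid the soft-max and expand the optimum directly, as Hu and Lu [13] do, but the constants then depend on these properties. That paper and Montanari and Saeed [16] allow dependent features, whereas we assume independent entries.

Sharper results exist for the plain matrix game, in which $X$ and $Y$ are simplices and $\psi=0$. Cosson and Massoulié [7] find the order of the fluctuations for Gaussian entries. Zhou [22] proves a central limit theorem for symmetric entries. These results do not cover general constraints or penalties.

Our proof borrows several tools. Interpolating toward a Gaussian and using the Gaussian part for smoothing is standard in the multivariate central limit theorem [10], where it produces a similar logarithm [9]. We regularize the game by entropy [15] and control changes of its value by the two-sided saddle point comparison used by Cardoso, Abernethy, Wang and Xu [3]. Lemma 2 is a nonlinear Gaussian change of variables in the sense of Ramer [19]. A low-rank Jacobian calculation also appears in the privacy analysis of objective perturbation [6].

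## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $E_{ij}$ for the matrix with a single one in position $(i,j)$. The vectors $g\in\mathbb R^n$ and $g'\in\mathbb R^m$ are standard Gaussian and independent of everything else. Constants $c,C>0$ are absolute unless stated otherwise. We use the standard bound $\mathbb E\|G\|_{\rm op}^2\le3N$, and we refer to [2] for the Efron–Stein inequality and Gaussian concentration.

### 2.2 Saddle Points

Suppose the payoffs $F$ and $F'$ have saddle points $(\pi,\kappa)$ and $(\pi',\kappa')$, with the first player minimizing. The saddle point inequalities give

$$(F'-F)(\pi',\kappa)\ \le\ \operatorname{val}F'-\operatorname{val}F\ \le\ (F'-F)(\pi,\kappa').\tag{2}$$

This is the step iterated in [3, Lemma 3]. In particular, $\Phi$ inherits both Lipschitz bounds in (1).

### 2.3 The Convex Gaussian Min-Max Theorem

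For a convex-concave game with $k=0$, Gordon's auxiliary value is

$$\Gamma=\min_{x\in X}\max_{y\in Y}\ |y|\langle g,x\rangle+|x|\langle g',y\rangle+\psi(x,y).$$

The CGMT [21] states that $\mathbb P(|\Phi(G)-\mu|>s)\le2\,\mathbb P(|\Gamma-\mu|\ge s)$ for all $\mu\in\mathbb R$ and $s>0$. Take $\mu=\mathbb E\Gamma$ and integrate over $s$. Since $\Gamma$ is $\sqrt2r$-Lipschitz in $(g,g')$, we get

$$|\mathbb E\Phi(G)-\mathbb E\Gamma|\le3r.\tag{3}$$

## 3 Limits of Universality: A Lower Bound

We begin with the rate that no general theorem can improve.

**Theorem 1.** *Let $m\ge n$ and $p\in[1/n,1]$. Let the entries of $A$ be distributed as $(\mathrm{Poisson}(p)-p)/\sqrt p$, so that $\beta=\mathbb E|A_{11}|^3\in[p^{-1/2},3p^{-1/2}]$. There is a convex-concave game with $k=0$, $b=1$ and $r=\sqrt{mn}$ for which*

$$|\mathbb E\Phi(A)-\mathbb E\Phi(G)|\ge c\beta N.$$

The proof is in the Appendix. The value of the game is a sum of $m$ hinge functions of the row sums, and the skewness of the entries shifts each term by order $\beta$.

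## 4 Universality: The Value

Our main result matches Theorem 1 up to a logarithm.

**Theorem 2.** *For every game satisfying (1),*

$$\big\|\Phi(A)-\mathbb E\Phi(G)\big\|_{L^2}\le C(k+1)\,\beta bN\,\log\Big(2+\frac{r}{\beta b\sqrt N}\Big).$$

One may always assume $r\le bmn$, so the logarithm is $O(\log N)$. In the convex-concave cube setting, (3) then gives Gordon's formula for non-Gaussian matrices:

$$\|\Phi(A)-\mathbb E\Gamma\|_{L^2}\le C\beta N\log N .$$

For normalized sparse sign matrices with about $d\ge1$ nonzero entries per row, we have $\beta\asymp\sqrt{n/d}$. The error relative to $N^{3/2}$ is then $O(d^{-1/2}\log(2+d))$, uniformly in the dimension.

We outline the proof here and give the details in the Appendix. A saddle point $(x,y)$ does not move if we add to $W$ a matrix $H$ with $Hx=0$, $H\Theta=0$ and $H^\top y=0$. These are only $O((k+1)N)$ linear conditions on $mn$ entries. Thus most of a typical single-entry perturbation has no effect on the game, and a little Gaussian noise absorbs the rest.

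### 4.1 The Regularized Game

**Lemma 1.** *There are real-analytic functions $\Phi_\nu$, satisfying the Lipschitz bounds in (1), that converge pointwise to $\Phi$ as $\nu\to\infty$. For each $\nu$ there are real-analytic maps $x(W)\in\operatorname{conv}X$ and $y(W)\in\operatorname{conv}Y$ with the following properties.*

*(a) Let $\mathcal N(W)=\{H: Hx(W)=0,\ H\Theta=0,\ H^\top y(W)=0\}$. Then $x$, $y$, $\Phi_\nu$ and $\nabla\Phi_\nu$ are constant on $W+\mathcal N(W)$.*

*(b) If $k=0$, then $\nabla\Phi_\nu=yx^\top$. If the game is convex-concave, every limit point of $(x(W),y(W))$ as $\nu\to\infty$ is a saddle point of $f_W$.*

Fix $\nu$. We call a function *invariant* if it is constant on every set $W+\mathcal N(W)$. Let $\mathcal P_W$ be the orthogonal projection onto $\mathcal N(W)^\perp$. None of the bounds below depends on $\nu$.

### 4.2 Moving One Entry

Fix a matrix $M$ and $t>0$, and put $W=M+\sqrt t\,G$. Define

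$$S_{ij}=\frac{\langle G,\mathcal P_WE_{ij}\rangle}{\sqrt t},\qquad v_{ij}=\frac{|\mathcal P_WE_{ij}|^2}{t},\qquad I_{ij}(M)=\mathbb E[S_{ij}^2+v_{ij}].$$

**Lemma 2.** *For each $(i,j)$ there is a random polynomial $D$ of degree at most two, positive on $\mathbb R$ and with $D(0)=1$, such that*

$$\mathbb EF(W+\delta E_{ij})=\mathbb E[F(W)L(\delta)],\qquad L(\delta)=e^{\delta S_{ij}-\delta^2v_{ij}/2}D(\delta),$$

*for all $\delta\in\mathbb R$ and all bounded measurable invariant $F$. Moreover,*

$$\sum_{i,j}I_{ij}(M)\le\frac{7(k+1)N}{t}.\tag{4}$$

The coefficients of $D$ involve derivatives of the saddle point, which may be very large. We do not have to estimate them directly. Taking $F=1$ gives $\mathbb EL(\delta)=1$, and this identity controls them.

**Lemma 3.** *Let $S$ and $v\ge0$ be random variables with $I=\mathbb E[S^2+v]<\infty$. Let $D$ be a random nonnegative polynomial of degree at most two with $D(0)=1$. Suppose $L(\delta)=e^{\delta S-\delta^2v/2}D(\delta)$ has mean one for every real $\delta$. Then:*

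*(a) $\mathbb E|L(\delta)-1-\delta L'(0)|\le78\,\delta^2I$ for every real $\delta$.*

*(b) For every $\bar v>0$, $\ \mathbb E\big[\mathbf 1\{v\le\bar v\}\sup_{\delta\in\mathbb C,\,|\delta|\le\bar v^{-1/2}}|L(\delta)|\big]\le C$.*

The bound (4) applies only when all the $I_{ij}$ are evaluated at the same matrix. The next lemma is a form of Stein's estimate that respects this restriction.

**Lemma 4.** *Let $\xi$ have mean zero, variance one and $\mathbb E|\xi|^3\le\beta$. Let $u\in C^1(\mathbb R)$, and let $\omega\ge0$ be measurable with $\mathbb E\omega(\xi)<\infty$. Suppose*

$$|u(a')-u(a)-(a'-a)u'(a)|\le(a'-a)^2\omega(a)\qquad\text{for all }a,a'.$$

*Then $|\mathbb E[\xi u(\xi)-u'(\xi)]|\le C\beta\,\mathbb E\omega(\xi)$.*

To prove Theorem 2 we interpolate along

$$W_s=\sqrt{1-s}\,A+\sqrt{t_0+s}\,G,\qquad s\in[0,1].\tag{5}$$

Lemmas 2–4 bound the derivative of $\mathbb E\Phi_\nu(W_s)$ by $C(k+1)\beta bN/(t_0+s)$. Integrating and choosing $t_0$ gives the theorem.

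## 5 Universality: The Fluctuations

In the cube setting the standard deviation of $\Phi(G)$ is $O(N)$. It is of exactly this order whenever $|\mathbb E\nabla\Phi(G)|\asymp N$, because $\operatorname{Var}\Phi(G)\ge|\mathbb E\nabla\Phi(G)|^2$. To compare fluctuations we therefore need an error of $o(N)$.

There are two obstacles. One is skewness, as in Theorem 1. The other is a strategy of small norm. For example, take $X=\{e_1\}$, $Y=[-1,1]^m$ and $\psi=0$. Random signs give the value $m$, while Gaussian entries give mean $m\sqrt{2/\pi}$.

Let $\alpha\in(0,1]$. Write $\Phi^+$ for the value when $X$ is intersected with $\{|x|^2\le\alpha N\}$, and $\Phi^-$ for the value when $Y$ is intersected with $\{|y|^2\le\alpha N\}$. An empty intersection gives $+\infty$ or $-\infty$, respectively. We call the game *$\alpha$-nondegenerate* if

$$\mathbb E\Phi^-(G)+\alpha N^{3/2}\ \le\ \mathbb E\Phi(G)\ \le\ \mathbb E\Phi^+(G)-\alpha N^{3/2}.$$

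This condition involves only Gaussian matrices, so it can be checked with the CGMT.

**Theorem 3.** *Consider an $\alpha$-nondegenerate convex-concave game with $k=0$, $X\subset[-1,1]^n$ and $Y\subset[-1,1]^m$. Suppose $\mathbb EA_{ij}^3=0$ and $\mathbb EA_{ij}^4\le K$ for all $i,j$. Then, for every $1$-Lipschitz $h:\mathbb R\to\mathbb R$,*

$$|\mathbb Eh(\Phi(A))-\mathbb Eh(\Phi(G))|\le C_K\,\alpha^{-3}N^{7/8}\log N .$$

The proof, given in the Appendix, has two main parts. Lemma 3(b) supplies one more derivative, so the interpolation with $t_0=N^{-3/4}$ costs only order $N^{7/8}$. It remains to remove the initial noise $\sqrt{t_0}\,G$, whose naive cost is $N^{9/8}$. We compare this noise with a random linear term and enlarge that term using concavity. Theorem 2 then reduces the estimate to the Gaussian case.

## 6 Empirical Risk Minimization

Let $a_1,\dots,a_m$ denote the rows of $A$.

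### 6.1 General Penalties and Multi-Index Labels

Let $X\subset[-B,B]^n$ be convex and compact, and let $R$ be any continuous convex function on $X$. Let $\ell_i:\mathbb R\to\mathbb R$ be convex and $B'$-Lipschitz. Let $\varphi_i:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz, and suppose the rows of $\Theta$ have norm at most $B$. Define

$$\mathcal L(A)=\min_{w\in X}\ \frac1m\sum_{i=1}^m\ell_i\Big(\frac{\langle a_i,w\rangle}{\sqrt n}-\varphi_i\Big(\frac{\Theta^\top a_i}{\sqrt n}\Big)\Big)+R(w).$$

Label noise independent of the design can be included by conditioning on it.

**Theorem 4.** *It holds that*

$$\|\mathcal L(A)-\mathbb E\mathcal L(G)\|_{L^2}\le C(k+1)\beta BB'\,\frac{N\log N}{m\sqrt n}.$$

For $m\asymp n$ the rate is $n^{-1/2}\log n$. The theorem covers the absolute and quantile losses, as well as nonseparable penalties such as total variation and the nuclear norm.

### 6.2 Unconstrained Regression

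The box and the Lipschitz condition can be removed whenever the primal and dual solutions have small coordinates. We verify this in a standard case by leave-one-out arguments, as in [12].

Let $z_i=\langle a_i,\theta\rangle/\sqrt n+\xi_i$ with $\|\theta\|_\infty\le1$. Let $\hat\theta(A)$ and $\mathcal M(A)$ be the minimizer and the minimum over $\vartheta\in\mathbb R^n$ of

$$\frac1n\Big[\sum_{i=1}^m\ell\big(\langle a_i,\vartheta\rangle/\sqrt n-z_i\big)+\sum_{j=1}^n\rho(\vartheta_j)\Big].$$

Define $\hat\theta(G)$ and $\mathcal M(G)$ in the same way, with the same $\theta$ and $\xi$.

**Theorem 5.** *Suppose $\ell$ is convex, $\rho$ is $\lambda$-strongly convex, and their subgradients at $u$ are bounded by $K(1+|u|)$. Suppose the $A_{ij}$ and $\xi_i$ are independent, independent of $G$, and have subgaussian norm at most $K$. Suppose also that $1/K\le m/n\le K$. Then, with probability at least $1-C/n$,*

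$$|\mathcal M(A)-\mathcal M(G)|\le\frac{C\log^2n}{\sqrt n},\qquad \frac1n\Big|\,|\hat\theta(A)-\theta|^2-|\hat\theta(G)-\theta|^2\Big|\le\frac{C\log n}{n^{1/4}},$$

*where $C$ depends only on $K$ and $\lambda$.*

This includes the squared, Huber and absolute losses with ridge or elastic net penalties.

## 7 Conclusion

For convex-concave games on subsets of the cube, the worst-case universality error lies between $c\beta N$ and $C\beta N\log N$. Gordon's formula is therefore as accurate for independent entries with bounded third moments as the general Gaussian bound (3), up to one logarithm. Under the assumptions of Theorem 3, the fluctuations are universal as well.

We do not know whether the logarithm can be removed. We also do not claim that the exponent $7/8$ in Theorem 3, or the exponent $1/4$ in Theorem 5, is sharp. Dependent features and discontinuous labels are left open.

## References

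[1] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.

[2] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[3] A. Rivera Cardoso, J. Abernethy, H. Wang, H. Xu. Competing against equilibria in zero-sum games with evolving payoffs. arXiv:1907.07723, 2019.

[4] P. Carmona, Y. Hu. Universality in Sherrington–Kirkpatrick's spin glass model. *Ann. Inst. H. Poincaré Probab. Statist.*, 2006.

[5] S. Chatterjee. A generalization of the Lindeberg principle. *Ann. Probab.*, 2006.

[6] K. Chaudhuri, C. Monteleoni, A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

[7] R. Cosson, L. Massoulié. The value of random zero-sum games. arXiv:2601.07759, 2026.

[8] D. Donoho, J. Tanner. Observed universality of phase transitions in high-dimensional geometry, with implications for modern data analysis and signal processing. *Phil. Trans. R. Soc. A*, 2009.

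[9] X. Fang, Q.-M. Shao, L. Xu. Multivariate approximations in Wasserstein distance by Stein's method and Bismut's formula. *Probab. Theory Related Fields*, 2019.

[10] F. Götze. On the rate of convergence in the multivariate CLT. *Ann. Probab.*, 1991.

[11] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[12] Q. Han, Y. Shen. Universality of regularized regression estimators in high dimensions. *Ann. Statist.*, 2023.

[13] H. Hu, Y. M. Lu. Universality laws for high-dimensional learning with random features. *IEEE Trans. Inf. Theory*, 2023.

[14] S. Korada, A. Montanari. Applications of the Lindeberg principle in communications and statistical learning. *IEEE Trans. Inf. Theory*, 2011.

[15] R. McKelvey, T. Palfrey. Quantal response equilibria for normal form games. *Games Econ. Behav.*, 1995.

[16] A. Montanari, B. Saeed. Universality of empirical risk minimization. *COLT*, 2022.

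[17] S. Oymak, J. Tropp. Universality laws for randomized dimension reduction, with applications. *Inf. Inference*, 2018.

[18] A. Panahi, B. Hassibi. A universal analysis of large-scale regularized least squares solutions. *NeurIPS*, 2017.

[19] R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.*, 1974.

[20] M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291, 2013.

[21] C. Thrampoulidis, S. Oymak, B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. *COLT*, 2015.

[22] H. Zhou. Equilibrium fluctuations and exact ties in random matrix games. arXiv:2611.38719, 2026.

## Appendix A: Omitted Proofs

### Proof of Theorem 1

If $P$ is Poisson with mean $p\le1$, then $\mathbb E(P-p)^3=p$ and $\mathbb E(p-P)_+^3\le p^3$. This gives the stated range for $\beta$.

Take $X=\{(1,\dots,1)\}$, $Y=[0,1]^m$ and $\psi=-\tau\sqrt n\sum_iy_i$. Put $T=n^{-1/2}\sum_jA_{1j}$ and let $Z$ be standard normal. Then

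$$\mathbb E\Phi(A)-\mathbb E\Phi(G)=m\sqrt n\,e(\tau),\qquad e(\tau)=\mathbb E(T-\tau)_+-\mathbb E(Z-\tau)_+ .$$

Let $d=np\ge1$. For $\omega\in[1/2,1]$ and $z=\omega/\sqrt d$, the Poisson characteristic function gives

$$\mathbb E\sin(\omega T)=-e^{d(\cos z-1)}\sin\big(d(z-\sin z)\big)\le-c/\sqrt d .$$

Here we used $d(1-\cos z)\le1/2$ and $\omega^3/(7\sqrt d)\le d(z-\sin z)\le1/6$.

Fix a smooth probability density $\zeta$ supported in $[1/2,1]$ and set $h(u)=\int\zeta(\omega)\sin(\omega u)\,d\omega$. This is an odd Schwartz function, so $\mathbb Eh(Z)=0$ and $h(u)=\int h''(\tau)(u-\tau)_+\,d\tau$. Hence

$$\int h''(\tau)e(\tau)\,d\tau=\mathbb Eh(T)\le-c/\sqrt d .$$

Some $\tau$ therefore satisfies $|e(\tau)|\ge c/\sqrt d$. For this $\tau$ the error is at least $cm/\sqrt p\ge c'\beta N$. ∎

### Proof of Lemma 1

Put $f^\nu_W=\mathbb Ef_{W+G/\nu}$. This payoff has the same form as $f_W$ and satisfies (1). It is real-analytic in $W$ and converges to $f_W$ uniformly.

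Take finite $1/\nu$-nets $\{x^p\}\subset X$ and $\{y^q\}\subset Y$. For probability vectors $\pi,\kappa$ on these nets, define

$$F_W(\pi,\kappa)=\sum_{p,q}\pi_p\kappa_qf^\nu_W(x^p,y^q)+\eta\sum_p\pi_p\log\pi_p-\eta\sum_q\kappa_q\log\kappa_q .$$

Choose $\eta>0$ so small that each entropy term is at most $1/\nu$ in absolute value.

By strict convexity and concavity, $F_W$ has a unique saddle point $(\pi,\kappa)$. It is interior, because the entropy has infinite slope at the boundary. On the tangent spaces of the simplices, the Hessian has one positive definite and one negative definite diagonal block, so it is invertible. The implicit function theorem shows that $(\pi,\kappa)$ is real-analytic in $W$.

Let $\Phi_\nu(W)$ be the value, and put $x=\sum_p\pi_px^p$ and $y=\sum_q\kappa_qy^q$. By (2), $\Phi_\nu$ satisfies the Lipschitz bounds and

$$\nabla\Phi_\nu(W)=(\nabla_WF_W)(\pi,\kappa).$$

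This gradient depends only on $(\pi,\kappa,W\Theta)$, and it equals $yx^\top$ when $k=0$.

Let $H\in\mathcal N(W)$. Since $H\Theta=0$,

$$(F_{W+H}-F_W)(\pi',\kappa')=\Big(\sum_q\kappa'_qy^q\Big)^\top H\Big(\sum_p\pi'_px^p\Big).$$

This vanishes if $\pi'=\pi$ or $\kappa'=\kappa$. So $(\pi,\kappa)$ is also the saddle point of $F_{W+H}$, with the same value. This proves (a).

For fixed $W$, uniform continuity of $f_W$ makes $(\pi,\kappa)$ an $o(1)$-equilibrium of the original game. Thus $\Phi_\nu(W)\to\Phi(W)$. In the convex-concave case, Jensen's inequality makes $(x,y)$ an $o(1)$-saddle point, which completes (b). ∎

### Proof of Lemma 2

Let $\bar x$ be the component of $x$ orthogonal to the columns of $\Theta$. Each of the analytic maps $\bar x$ and $y$ is either identically zero or nonzero almost everywhere. Let $\Omega$ be the set on which those that are not identically zero do not vanish. Then $\Omega$ is open, has full measure, and contains $W+\mathcal N(W)$ whenever it contains $W$.

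The projection of $E_{ij}$ onto $\mathcal N(W)$ is

$$H(W)=E_{ij}-\mathcal P_WE_{ij}=pq^\top .$$

Here $p$ is the projection of $e_i$ onto $y^\perp$, and $q$ is the projection of $e_j$ onto $\operatorname{span}(x,\Theta)^\perp$. The map $H$ is invariant and is smooth on $\Omega$. Therefore

$$T_\delta(W)=W+\delta H(W)$$

is a diffeomorphism of $\Omega$, with inverse $T_{-\delta}$.

Let $J$ be the derivative of $H$ at $W$, viewed as a linear map on matrices. The Jacobian $D(\delta)=\det(\mathrm{Id}+\delta J)$ never vanishes and has $D(0)=1$. So it is positive on $\mathbb R$.

We next bound its degree. By invariance, $J$ vanishes on $\mathcal N(W)$. Differentiate the identities $Hx=0$, $H\Theta=0$ and $H^\top y=0$ in a direction $U$, writing $\dot x,\dot y$ for the derivatives of $x,y$. This gives

$$(JU)x=-p\langle q,\dot x\rangle,\qquad (JU)\Theta=0,\qquad (JU)^\top y=-q\langle p,\dot y\rangle .$$

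So $JU\in\mathcal N(W)$ whenever $U$ satisfies the two linear conditions $\langle q,\dot x\rangle=\langle p,\dot y\rangle=0$. Hence $J^2$ has rank at most two. It follows that $J$ has at most two nonzero eigenvalues, counted with multiplicity, and $\deg D\le2$.

Let $\gamma_t$ be the density of $\sqrt t\,G$. Substituting $V=T_\delta(W)$ and using $F\circ T_\delta=F$ gives

$$\int F(V)\,\gamma_t(V-M-\delta E_{ij})\,dV=\int F(W)\,\gamma_t(W-M-\delta\mathcal P_WE_{ij})\,D(\delta)\,dW .$$

The ratio of the last density to $\gamma_t(W-M)$ is $e^{\delta S_{ij}-\delta^2v_{ij}/2}$. This proves the identity.

For (4), first note that

$$t\sum_{i,j}v_{ij}=\dim\mathcal N(W)^\perp\le(k+1)N .$$

Let $\Pi$ and $\Pi'$ be the projections onto $\operatorname{span}(x,\Theta)$ and $\operatorname{span}(y)$. Then $\mathcal P_WG=G\Pi+\Pi'G(\mathrm{Id}-\Pi)$, and the two terms are orthogonal. Thus

$$t\sum_{i,j}S_{ij}^2=|\mathcal P_WG|^2\le(k+2)\|G\|_{\rm op}^2 .$$

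Taking expectations gives $t\sum_{i,j}I_{ij}\le(4k+7)N$. ∎

### Proof of Lemma 3

(a) Write $D(\delta)=1+2c_1\delta+c_2\delta^2$. Nonnegativity gives $c_2\ge c_1^2$, so $D(\delta)\ge(1+c_1\delta)^2$. By the Cauchy–Schwarz inequality,

$$L(\delta)+L(-\delta)\ge e^{-\delta^2v/2}\big[e^{\delta S}(1+c_1\delta)^2+e^{-\delta S}(1-c_1\delta)^2\big]\ge\frac{2e^{-\delta^2v/2}}{\cosh(\delta S)}\ge2-\delta^2(S^2+v).$$

The variables $(L(\delta)+L(-\delta)-2)/\delta^2$ thus have mean zero and a common integrable lower bound. Fatou's lemma gives $\mathbb EL''(0)\le0$. Since

$$L''(0)=S^2-v+4c_1S+2c_2\ge c_1^2-3S^2-v,$$

we obtain $\mathbb Ec_1^2\le3I$.

Put $Q=\delta^2(S^2+v+4c_1^2)$, so that $\mathbb EQ\le13\delta^2I$. Let $R=L(\delta)-1-\delta L'(0)$, where $L'(0)=S+2c_1$. We claim that $R\ge-3Q$.

If $Q\ge1$, this follows from $L\ge0$ and $1+\delta L'(0)\le1+2\sqrt Q\le3Q$. If $Q<1$, the three factors below are positive, and

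$$L(\delta)\ge(1+\delta S)(1+2c_1\delta)(1-\delta^2v/2)\ge1+\delta L'(0)-2Q .$$

Taking expectations gives $-\delta\,\mathbb EL'(0)\ge-39\delta^2I$ for all $\delta$, so $\mathbb EL'(0)=0$. Hence $\mathbb ER=0$ and

$$\mathbb E|R|=2\,\mathbb E(-R)_+\le6\,\mathbb EQ\le78\delta^2I .$$

(b) By rescaling $\delta$ we may assume $\bar v=1$. Let $\epsilon\in\{\pm1\}$ satisfy $\epsilon S=|S|$. For complex $|\delta|\le1$, Lagrange interpolation gives $|D(\delta)|\le C\sum_{l=1}^3D(\epsilon l)$. On the event $v\le1$,

$$|e^{\delta S-\delta^2v/2}|\le e^{|S|+1/2},\qquad L(\epsilon l)\ge e^{|S|-9/2}D(\epsilon l)\quad(l=1,2,3).$$

On this event the supremum is therefore at most $C\sum_{l=1}^3(L(l)+L(-l))$. Each of the six terms has mean one. ∎

### Proof of Lemma 4

Since $\mathbb P(|\xi|\le2)\ge3/4$, some $a_0\in[-2,2]$ satisfies $\omega(a_0)\le2\,\mathbb E\omega(\xi)$. Subtracting an affine function from $u$ changes neither the hypothesis nor the quantity to be bounded. So we may assume $u(a_0)=u'(a_0)=0$.

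The hypothesis at $a_0$ gives $|u(a)|\le(|a|+2)^2\omega(a_0)$. The hypothesis with $a'=a+1$ gives

$$|u'(a)|\le|u(a+1)|+|u(a)|+\omega(a).$$

Take expectations and use $\beta\ge1$. ∎

### Proof of Theorem 2

Let $W_s$ be as in (5) and put $t=t_0+s$. For a bounded measurable $F$, define

$$\mathcal T_{ij}(F)=\frac12\,\mathbb E\Big[\Big(\frac{G_{ij}}{\sqrt t}-\frac{A_{ij}}{\sqrt{1-s}}\Big)F(W_s)\Big].$$

If $\Psi$ is $C^1$ with bounded gradient, then for $0<s<1$,

$$\frac{d}{ds}\mathbb E\Psi(W_s)=\sum_{i,j}\mathcal T_{ij}(\partial_{ij}\Psi).\tag{6}$$

Condition on all entries of $A$ except $A_{ij}$, and let $u(a)=\mathbb E_GF(W_s)$ with $A_{ij}=a$. This function is smooth, and differentiating the Gaussian density gives

$$u'(a)=\sqrt{(1-s)/t}\ \mathbb E_G[G_{ij}F(W_s)].$$

Hence

$$\mathcal T_{ij}(F)=\frac{\mathbb E[u'(A_{ij})-A_{ij}u(A_{ij})]}{2\sqrt{1-s}}.\tag{7}$$

Take $F=\partial_{ij}\Phi_\nu$, which is invariant and bounded by $b$. By Lemmas 2 and 3(a), $u$ satisfies the hypothesis of Lemma 4 with

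$$\omega(a)=78(1-s)\,b\,I_{ij}(\sqrt{1-s}\,A)\big|_{A_{ij}=a}.$$

Combining Lemma 4 with (6), (7) and (4) gives

$$\Big|\frac d{ds}\mathbb E\Phi_\nu(W_s)\Big|\le C\beta b\,\mathbb E\sum_{i,j}I_{ij}(\sqrt{1-s}\,A)\le\frac{C(k+1)\beta bN}{t_0+s}.$$

Integrate over $s$ and let $\nu\to\infty$. The common Lipschitz bound justifies dominated convergence, so

$$|\mathbb E\Phi(W_0)-\mathbb E\Phi(W_1)|\le C(k+1)\beta bN\log(1+1/t_0).$$

Both $\mathbb E|\Phi(W_0)-\Phi(A)|$ and $\mathbb E|\Phi(W_1)-\Phi(G)|$ are at most $r\sqrt{3Nt_0}$. Choosing $t_0=\beta^2b^2N/r^2$ gives the stated bound for the difference of the means. Finally, the Efron–Stein inequality gives $\operatorname{Var}\Phi(A)\le b^2mn\le b^2N^2$. ∎

### Proof of Theorem 3

In this proof constants may depend on $K$. We may assume that $h$ is smooth. We may also assume that $N$ is large and $\alpha\ge N^{-1/24}$, since otherwise the claim follows from Theorem 2 applied to $A$ and to $G$. Set

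$$t_0=N^{-3/4},\qquad \sigma=\sqrt{t_0N}=N^{1/8},\qquad \bar\sigma=N^{1/4}.$$

Write $\Phi(W;z)$ for the value when $\langle z,x\rangle$ is added to the payoff. This function is concave in $z$.

*Step 1: small saddle points are unlikely.* Call a game *bad* if it has a saddle point with $|x|^2\le\alpha N$ or $|y|^2\le\alpha N$.

Let $W$ be $G$ or one of the $W_s$, and suppose $\Phi^+$ is finite. The matrix $W_s/\sqrt{1+t_0}$ has independent standardized entries with bounded fourth moments. Rescaling changes expected values by at most $Ct_0N^2=CN^{5/4}$. Theorem 2, applied to $\Phi^+$ and to $\Phi$, therefore gives

$$\mathbb E[\Phi^+(W)-\Phi(W)]\ge\alpha N^{3/2}-CN^{5/4}.$$

The Doob martingale of $\Phi^+(W)-\Phi(W)$ has increments bounded by $2(|W_{ij}|+\mathbb E|W_{ij}|)$. By Burkholder's inequality, its centered $L^4$ norm is at most $CN$. Hence

$$\mathbb P\big(\Phi^+(W)-\Phi(W)\le4N^{5/4}\big)\le C\alpha^{-4}N^{-2}.$$

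This is trivial if $\Phi^+=+\infty$, and the same bound holds for $\Phi-\Phi^-$.

In a bad game, one of these two differences is zero. Adding $\lambda\langle g,x\rangle$ with $0\le\lambda\le\bar\sigma$ changes them by at most $2\bar\sigma\|g\|_1$, and $\mathbb P(\|g\|_1>2N)\le e^{-N/2}$. So each of the games $f_{W_s}$ and $f_G+\lambda\langle g,x\rangle$ is bad with probability at most

$$p_0=C\alpha^{-4}N^{-2}.$$

In the regularized game, let $\chi=\mathbf 1\{|x|^2>\alpha N,\ |y|^2>\alpha N\}$. This function is invariant. By Lemma 1(b), $\limsup_\nu\mathbb P(\chi=0)\le p_0$ for each of the games above.

*Step 2: interpolation.* When $k=0$ and $x,y\neq0$,

$$t\,v_{ij}\le\frac{x_j^2}{|x|^2}+\frac{y_i^2}{|y|^2}.\tag{8}$$

Apply (6) to $\Psi=h\circ\Phi_\nu$. The function $F=\partial_{ij}\Psi=h'(\Phi_\nu)x_jy_i$ is invariant and bounded by one. We split it as $\chi F+(1-\chi)F$.

On $\{\chi=1\}$ we have $v_{ij}\le2/(\alpha Nt)$. By Lemma 2, Lemma 3(b) and Cauchy's estimate, the function $u$ associated with $\chi F$ satisfies

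$$\|u'''\|_\infty\le C(1-s)^{3/2}(\alpha Nt)^{-3/2}.$$

Since $\mathbb EA_{ij}^3=0$, the numerator in (7) vanishes for quadratic $u$. Taylor's theorem then gives $|\mathcal T_{ij}(\chi F)|\le C(\alpha Nt)^{-3/2}$.

For the other part, Hölder's inequality gives

$$|\mathcal T_{ij}((1-\chi)F)|\le C\big(t^{-1/2}+(1-s)^{-1/2}\big)\,\mathbb P(\chi=0)^{3/4}.$$

Sum over $(i,j)$, integrate over $s$, and let $\nu\to\infty$ using the reverse Fatou lemma. We obtain

$$|\mathbb Eh(\Phi(W_0))-\mathbb Eh(\Phi(W_1))|\le C\alpha^{-3/2}\sqrt{N/t_0}+CN^2p_0^{3/4}\le C\alpha^{-3}N^{7/8}.$$

Also $\mathbb E|\Phi(W_1)-\Phi(G)|\le Ct_0N^{3/2}=CN^{3/4}$. It remains to bound $\mathbb E|\Phi(W_0)-\Phi(A)|$.

*Step 3: from matrix noise to a linear term.* For a fixed matrix $M$, put

$$\Delta_M(\lambda)=\Phi(M)-\mathbb E_g\Phi(M;\lambda g).$$

This function of $\lambda$ is convex, nonnegative and zero at zero. We claim that

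$$\mathbb E\Phi(M+\sqrt{t_0}\,G)\ge\Phi(M)-\Delta_M(\sigma)-C\sigma\sqrt N.\tag{9}$$

By subtracting $\epsilon|y|^2$ and letting $\epsilon\to0$, we may assume that the payoff is strongly concave in $y$. The optimal strategy $y(\lambda)$ for $\Phi(M;\lambda g)$ is then unique and continuous in $\lambda$.

Since $\sqrt{t_0}\,|y|\le\sigma$ on $Y$, the intermediate value theorem gives a smallest $\lambda_*\in[0,\sigma]$ with $\sqrt{t_0}\,|y(\lambda_*)|=\lambda_*$. The vector $y_*=y(\lambda_*)$ does not depend on $g'$. Playing it in the auxiliary problem gives

$$\min_x\max_y\Big[f_M(x,y)+\sqrt{t_0}\big(|y|\langle g,x\rangle+|x|\langle g',y\rangle\big)\Big]\ge\Phi(M;\lambda_*g)-\sigma|\langle g',y_*\rangle| .$$

Let $x_0$ be optimal for $f_M$, so that $\Phi(M;\sigma g)\le\Phi(M)+\sigma\langle g,x_0\rangle$. By concavity,

$$\Phi(M;\lambda_*g)\ge\min\{\Phi(M),\Phi(M;\sigma g)\}\ge\Phi(M;\sigma g)-\sigma|\langle g,x_0\rangle| .$$

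Taking expectations and applying (3), rescaled by $\sqrt{t_0}$, proves (9).

*Step 4: the cost of the linear term.* We first take the matrix to be Gaussian. View $\Phi(G;\lambda g)$ as the value of a game whose matrix is $G$ with the extra row $g^\top$, and whose second strategy set is $Y\times\{\lambda\}$. Regularize it using the same nets of $X$ and $Y$ for every $\lambda\in[0,\bar\sigma]$. By (2), the derivative of the regularized value in $\lambda$ is $\langle g,x\rangle$.

Apply Lemma 2 to this game at the entry $(m+1,j)$, with $M=0$, $t=1$ and $F=\chi x_j$. The derivative of the left side of its identity at $\delta=0$ is $\mathbb E[g_j\chi x_j]$. On $\{\chi=1\}$, inequality (8) gives $v_{m+1,j}\le(1+\bar\sigma^2)/(\alpha N)$. Lemma 3(b) and Cauchy's estimate yield

$$|\mathbb E[g_j\chi x_j]|\le C\bar\sigma/\sqrt{\alpha N}.$$

Also $|\mathbb E[g_j(1-\chi)x_j]|\le C\,\mathbb P(\chi=0)^{3/4}$. Sum over $j$, integrate over $\lambda$, and let $\nu\to\infty$. This gives

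$$\mathbb E\Delta_G(\bar\sigma)\le C\bar\sigma^2\sqrt{N/\alpha}+C\bar\sigma Np_0^{3/4}\le C\alpha^{-3}N .$$

Theorem 2, applied conditionally on $g$, gives $\mathbb E\Delta_A(\bar\sigma)\le\mathbb E\Delta_G(\bar\sigma)+CN\log N$. By convexity,

$$\mathbb E\Delta_A(\sigma)\le\frac{\sigma}{\bar\sigma}\,\mathbb E\Delta_A(\bar\sigma)\le C\alpha^{-3}N^{7/8}\log N .$$

Together with (9) for $M=A$, this bounds the expected negative part of $\mathbb E_G\Phi(W_0)-\Phi(A)$. Exchanging the players preserves all hypotheses and bounds the positive part in the same way. Given $A$, the standard deviation of $\Phi(W_0)$ is at most $N\sqrt{t_0}=N^{5/8}$. Thus

$$\mathbb E|\Phi(W_0)-\Phi(A)|\le C\alpha^{-3}N^{7/8}\log N .$$

With Step 2, this proves the theorem. ∎

### Proof of Theorem 4

Suppose first that each $\ell_i$ is a maximum of finitely many affine functions. Its conjugate $\ell_i^*$ is then continuous on its domain, which is a compact interval in $[-B',B']$. Write $\ell_i(u)=\max_{s_i}(s_iu-\ell_i^*(s_i))$ and put $y_i=s_i/(m\sqrt n)$.

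This expresses $\mathcal L$ as the value of a convex-concave game satisfying (1), with $b=2BB'/(m\sqrt n)$ and $r=bmn$. Theorem 2 gives the bound.

A general $\ell_i$ is an increasing, locally uniform limit of such functions with the same Lipschitz bound. The result follows by dominated convergence. ∎

### Proof of Theorem 5

In this proof constants may depend on $K$ and $\lambda$, and we may assume that $n$ is large. Put $w=\vartheta-\theta$ and $u(w)=Aw/\sqrt n-\xi$, and let

$$F(w)=\sum_i\ell(u_i(w))+\sum_j\rho(\theta_j+w_j).$$

Let $\hat w$ be its minimizer. Let $\hat y$ be the dual vector of least norm in its optimality condition, so that $\hat y_i\in\partial\ell(u_i(\hat w))$.

With probability at least $1-Ce^{-cn}$ we have $\|A\|_{\rm op}+|\xi|\le C\sqrt n$. Then $F$ has a subgradient of norm at most $C\sqrt n$ at zero. Strong convexity and the growth condition give $|\hat w|+|\hat y|\le C\sqrt n$. The same holds when one row or one column is deleted.

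*Coordinates of $\hat w$.* Let $w'$ minimize $F$ subject to $w_j=0$, and let $y'$ be its dual vector of least norm. This vector is independent of column $j$ of $A$. The function $F$ has a subgradient $\gamma e_j$ at $w'$, with

$$|\gamma|\le|(A^\top y')_j|/\sqrt n+2K .$$

Strong convexity gives $|\hat w_j|\le|\hat w-w'|\le|\gamma|/\lambda$.

*Coordinates of $\hat y$.* Let $w''$ minimize $F$ with the $i$-th loss removed. This vector is independent of $(a_i,\xi_i)$. Monotonicity of the subdifferential of the reduced objective gives

$$\hat y_i\big(u_i(\hat w)-u_i(w'')\big)\le0 .$$

Monotonicity of $\partial\ell$ then gives $|\hat y_i|\le K(1+|u_i(w'')|)$.

By subgaussian tails and a union bound, with probability at least $1-C/n$,

$$\max\{\|\hat w\|_\infty,\|\hat y\|_\infty\}\le B:=C\sqrt{\log n}.$$

*Comparison.* Let $\ell_B(u)=\inf_{u'}\{\ell(u')+B|u-u'|\}$, which is convex and $B$-Lipschitz. Let $F_B$ be $F$ with $\ell_B$ in place of $\ell$. On the event above, $\ell_B$ agrees with $\ell$ at $u_i(\hat w)$ and has $\hat y_i$ as a subgradient there. So $\hat w$ minimizes $F_B$ on $[-B,B]^n$, with the same value.

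For $\epsilon\ge0$, define

$$V_A(\epsilon)=\frac1n\min_{w\in[-B,B]^n}\big(F_B(w)+\epsilon|w|^2\big).$$

Conditionally on $\xi$, Theorem 4 bounds the difference between the means of $V_A(\epsilon)$ and $V_G(\epsilon)$ by $Cn^{-1/2}\log^2n$. Each of these values is $B^2n^{-3/2}$-Lipschitz in every matrix entry. Its Doob martingale therefore has conditionally subgaussian increments. It follows that the value is within $Cn^{-1/2}\log^{3/2}n$ of its conditional mean, with probability at least $1-1/n$.

Take $\epsilon=n^{-1/4}\log n$. With probability at least $1-C/n$, all the preceding bounds hold for both $A$ and $G$, and

$$|V_A(0)-V_G(0)|+|V_A(\epsilon)-V_G(\epsilon)|\le C\epsilon^2 .$$

Since $V_A(0)=\mathcal M(A)$ and $V_G(0)=\mathcal M(G)$, this proves the first claim.

For the second claim, we use

$$F_B(w)\ge F_B(\hat w)+\tfrac\lambda2|w-\hat w|^2,\qquad |w|^2\ge|\hat w|^2-2|\hat w||w-\hat w| .$$

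These inequalities imply

$$0\le\frac{|\hat w|^2}n-\frac{V_A(\epsilon)-V_A(0)}\epsilon\le\frac{2\epsilon|\hat w|^2}{\lambda n}\le C\epsilon .$$

The same holds for $G$. Subtracting the two estimates completes the proof. ∎
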